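# Correcting Errors Beyond the Product Bound in Additive Expander Codes with Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit additive constituent codes for nonbinary expander codes are presented. They are defined over a large alphabet of constant size, and are nearly MDS with prescribed relative distances $\delta_A,\delta_B<\frac12$. It is shown that with these codes, on a sufficiently good expander, the usual linear-programming decoder corrects every error pattern of relative weight up to approximately $\frac85\delta_A\delta_B$. With linear MDS constituent codes this decoder cannot exceed approximately $\delta_A\delta_B$. With additive constituent codes of the same rates, no decoder can exceed approximately $2\delta_A\delta_B$. It is also shown that, on every regular bipartite graph, the construction corrects all error patterns having an orientation with prescribed in-degrees, at a rate arbitrarily close to the largest possible.

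## I. Introduction

In an expander code, symbols are placed on the edges of a graph, and a short constituent code is imposed at each vertex [1], [2]. For a bipartite expander with constituent codes of relative distances $\delta_A$ and $\delta_B$, the relative distance is at least approximately $\delta_A\delta_B$. This *product bound* has set the scale for decoding guarantees. The iterative decoder in [3] reaches a quarter of it, and those in [4], [5] reach a half. List decoding was carried to the corresponding Johnson radius in [6]. For suitable constituent codes, it was then carried to the product bound itself in [7], [8].

Linear-programming (LP) decoding was introduced in [9] and extended to nonbinary codes in [10]. Feldman and Stein [11] proved that it corrects a quarter of the product bound for binary expander codes, and Skachek [12] proved this for nonbinary ones. Their analysis orients the erroneous edges so that each vertex receives fewer than a quarter of its local distance. The values of the symbols play no role in it.

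However, the decoder in [12] has a separate variable for each value of each symbol, and it does not require the constituent codes to be linear over the alphabet. This suggests the following question. *Can the symbols carry an orientation of their own, which the decoder then exploits without being modified?*

In this work, we show that they can. We split each nonzero symbol between the two endpoints of its edge, in a proportion determined by its value. We then construct nearly MDS additive codes in which each nonzero local codeword collects its full distance *from its own shares alone*. This has two consequences.

- The admissible in-degree rises from a quarter to a half of the local distance. The resulting rate is asymptotically optimal on every regular bipartite graph.
- On good expanders, the LP decoder corrects a fraction of errors of approximately $\frac85\delta_A\delta_B$. At equal constituent rates, this is $6.4$ times the guarantee in [12], and $1.6$ times the list-decoding radius in [7], [8]. To our knowledge, no efficient decoder for these codes was known to correct all error patterns beyond $\delta_A\delta_B$.

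The ingredients have precedents. Constraints along columns and diagonals appear in diamond codes [13], and staggered shifts appear in zigzag-decodable codes [14]. Walzer [15] used spatial coupling to peel random hypergraphs close to the orientability threshold. By contrast, coupling does not improve the LP threshold of the binary ensembles studied in [16]. The closest idea is that of Barg and Zémor [17], who made the two endpoints of an edge impose incompatible conditions on its symbol, and thereby exceeded the product bound on the *binary distance*.

Section II gives the construction, and Section III gives a criterion for the success of the decoder. Orientable patterns are treated in Section IV, and arbitrary patterns in Section V. Section VI contains upper bounds, and Section VII compares the results with earlier ones.

## II. Code Construction

Let $\mathcal G=(A\cup B,E)$ be a $\Delta$-regular bipartite graph with $|A|=|B|=n\ge2$. Put $V=A\cup B$ and $N=|E|=\Delta n$. We write:

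- $E(v)$ for the edges at $v$, taken in any fixed order;
- $E(S,T)$ for the edges between $S$ and $T$;
- $E[W]$ for the edges with both endpoints in $W$;
- $I(U)$ for the edges with at least one endpoint in $U$.

Let $\gamma\Delta$ be the second largest eigenvalue of $\mathcal G$. The expander mixing lemma states that for $S\subseteq A$ and $T\subseteq B$ of sizes $sn$ and $tn$,

$$\big|\,|E(S,T)|-stN\,\big|\le\gamma\sqrt{st}\,N\le\tfrac12\gamma(s+t)N. \tag{1}$$

The graphs in [18] have $\gamma\le2\sqrt{\Delta-1}/\Delta$.

Let $\mathbb F=\mathbb F_q$. A code is *additive* if it is a subgroup of $\mathbb F^\Delta$. Given additive codes $\mathcal C_A,\mathcal C_B$ of rates $r_A,r_B$, let $\mathcal C(v)$ be $\mathcal C_A$ for $v\in A$ and $\mathcal C_B$ for $v\in B$. The expander code is

$$\mathsf C=\{\mathbf c\in\mathbb F^E:\ (\mathbf c)_{E(v)}\in\mathcal C(v)\text{ for all }v\in V\}.$$

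Its rate is at least $r_A+r_B-1$.

*Definition:* The pair $(\mathcal C_A,\mathcal C_B)$ is *$(\delta_A,\delta_B)$-oriented* if there are functions $\alpha,\beta:\mathbb F\to[0,1]$, with $\alpha(0)=\beta(0)=0$ and $\alpha+\beta\le1$, such that

$$\sum_{i=1}^\Delta\alpha(b_i)\ge\delta_A\Delta\quad\text{for all }\mathbf b\in\mathcal C_A\setminus\{\mathbf 0\},\qquad \sum_{i=1}^\Delta\beta(b_i)\ge\delta_B\Delta\quad\text{for all }\mathbf b\in\mathcal C_B\setminus\{\mathbf 0\}. \tag{2}$$

We write $\delta_v$ for $\delta_A$ or $\delta_B$, according to the side of $v$.

Any two codes with relative distances $\delta_A,\delta_B$ form a $(\delta_A/2,\delta_B/2)$-oriented pair: take $\alpha=\beta=\frac12$ on nonzero symbols. The next proposition removes the factor $\frac12$ at almost no cost in rate.

**Proposition II.1.** *Let $k$ be a positive integer, let $0<\delta_A,\delta_B\le k/(k+1)$, and let $\mathbb K$ be a finite field with $|\mathbb K|\ge k\Delta$. For $q=|\mathbb K|^{k^3}$, there is an explicit $(\delta_A,\delta_B)$-oriented pair of additive codes with*

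$$r_A\ge1-(1+1/k)^2\delta_A,\qquad r_B\ge1-(1+1/k)^2\delta_B .$$

*Proof.* Identify $\mathbb F$, as a vector space over $\mathbb K$, with the arrays $a=(a_{i,j})$, where $0\le i<k$ and $0\le j<k^2$. Entries with other indices are taken to be zero. The $j$th *column* of $a$ is $(a_{i,j})_{0\le i<k}$, and its $j$th *diagonal* is $(a_{i,j-i})_{0\le i<k}$. There are $k^2$ columns and $k^2+k-1$ diagonals.

Let $\mathcal R_A,\mathcal R_B$ be Reed–Solomon codes of length $k\Delta$ over $\mathbb K$, with distances $\lceil(k+1)\delta_A\Delta\rceil$ and $\lceil(k+1)\delta_B\Delta\rceil$. Define the constituent codes as follows.

- $(b_1,\dots,b_\Delta)\in\mathcal C_A$ if, for every $j$, the concatenation of the $j$th columns of $b_1,\dots,b_\Delta$ lies in $\mathcal R_A$.
- $(b_1,\dots,b_\Delta)\in\mathcal C_B$ if, for every $j$, the concatenation of their $j$th diagonals lies in $\mathcal R_B$.

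The code $\mathcal C_B$ is defined by at most $(k^2+k)(k+1)\delta_B\Delta$ linear equations in $k^3\Delta$ unknowns. This gives its rate, and $\mathcal C_A$ is treated in the same way.

For $a\ne0$, let $(k+1)\alpha(a)$ be the weight of the first nonzero column of $a$. Let $(k+1)\beta(a)$ be the weight of its first nonzero diagonal. Denote the indices of this column and this diagonal by $j_1$ and $j_2$.

If row $i$ contributes to both weights, then its first nonzero entry is at position $j_1$, and also at position $j_2-i$. Hence $i=j_2-j_1$. At most one of the $k$ rows is therefore counted twice, and $\alpha(a)+\beta(a)\le1$.

Now take a nonzero $\mathbf b\in\mathcal C_A$, and let $j$ be the first index for which the concatenated column is nonzero. This vector has weight at least $(k+1)\delta_A\Delta$. For every $b_i$ that contributes to it, column $j$ is the first nonzero column. Thus $\sum_i\alpha(b_i)\ge\delta_A\Delta$. The same argument with diagonals applies to $\mathcal C_B$. ∎

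By (2) and the Singleton bound, the relative distance of $\mathcal C_A$ lies between $\delta_A$ and $(1+1/k)^2\delta_A+1/\Delta$, and similarly for $\mathcal C_B$. For large $k$ and $\Delta$, the product $\delta_A\delta_B$ is therefore essentially the product bound of these codes.

## III. Linear-Programming Decoder

We use the decoder of [12]. A point $(\mathbf f,\mathbf w)$ of its polytope $\mathcal Q$ consists of probability distributions $(w_{v,\mathbf b})_{\mathbf b\in\mathcal C(v)}$, one for each vertex, and numbers $f_e^{(a)}$ such that

$$f_e^{(a)}=\sum_{\mathbf b\in\mathcal C(v):\ b_e=a}w_{v,\mathbf b}\qquad\text{for all }v\in V,\ e\in E(v),\ a\in\mathbb F. \tag{3}$$

Given the received word $\mathbf y$, the decoder minimizes

$$D(\mathbf f)=\sum_{e\in E}\big(1-f_e^{(y_e)}\big)$$

over $\mathcal Q$. This is equivalent to the objective in [12]. The decoder *succeeds* if the point representing the transmitted codeword is the unique optimum. For fixed $\Delta$ and $q$, the program has size $O(N)$.

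Since the codes are additive, translation by a codeword preserves $\mathcal Q$. We may therefore assume that $\mathbf 0$ was transmitted. Let $\mathcal E=\{e:y_e\ne0\}$ be the error pattern. The transmitted codeword has cost $|\mathcal E|$. For a point of $\mathcal Q$, put

$$p_v=1-w_{v,\mathbf 0},\qquad x_e=1-f_e^{(0)},\qquad W_\ell=\{v:p_v>\ell\}.$$

By (3), $x_e\le\min\{p_u,p_v\}$ for $e=\{u,v\}$. The only point with all $p_v=0$ is the transmitted codeword.

In the rest of this section, and in Sections IV and V, the pair $(\mathcal C_A,\mathcal C_B)$ is additive and $(\delta_A,\delta_B)$-oriented.

**Lemma III.1.** *For every point of $\mathcal Q$ and every $U\subseteq V$,*

$$\Delta\sum_{v\in U}\delta_vp_v\le\sum_{e\in I(U)}x_e. \tag{4}$$

*Proof.* For $v\in A$, average (2) with the weights $w_{v,\mathbf b}$ and use (3). This gives

$$\delta_A\Delta p_v\le\sum_{e\in E(v)}\sum_{a\ne0}f_e^{(a)}\alpha(a).$$

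For $v\in B$, the same holds with $\delta_B$ and $\beta$. Sum over $v\in U$. Each edge of $I(U)$ occurs at most once with $\alpha$ and at most once with $\beta$, so it contributes at most $x_e$. ∎

For $U,W\subseteq V$ and $\kappa\ge0$, define

$$\Phi_{U,\kappa}(W)=\Delta\sum_{v\in W}\delta_v+\kappa\Delta\sum_{v\in W\cap U}\delta_v-2\,|\mathcal E\cap E[W]|-\kappa\,|I(U)\cap E[W]| .$$

**Lemma III.2.** *For every point of $\mathcal Q$, every $U\subseteq V$ and every $\kappa\ge0$,*

$$D(\mathbf f)-|\mathcal E|\ge\int_0^1\Phi_{U,\kappa}(W_\ell)\,d\ell .$$

*Proof.* For $e\in\mathcal E$ we have $f_e^{(y_e)}\le x_e$. Therefore,

$$D(\mathbf f)-|\mathcal E|=\sum_{e\notin\mathcal E}x_e-\sum_{e\in\mathcal E}f_e^{(y_e)}\ge\sum_{e\in E}x_e-2\sum_{e\in\mathcal E}x_e .$$

Apply (4) to the set $V$, and add $\kappa$ times (4) for the set $U$. The last expression is then at least

$$\Delta\sum_{v\in V}\delta_vp_v+\kappa\Delta\sum_{v\in U}\delta_vp_v-2\sum_{e\in\mathcal E}x_e-\kappa\sum_{e\in I(U)}x_e .$$

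Finally, substitute $p_v=\int_0^1\mathbf 1[v\in W_\ell]\,d\ell$ and $x_e\le\int_0^1\mathbf 1[e\in E[W_\ell]]\,d\ell$. ∎

To prove success, it thus suffices to make the integral positive for each point other than the transmitted codeword. The choice of $U$ and $\kappa$ may depend on the point.

## IV. Correcting Orientable Error Patterns

*Definition* [12]: A set of edges is *$(\rho_A,\rho_B)$-orientable* if its edges can be directed so that the in-degrees are at most $\rho_A\Delta$ on $A$ and at most $\rho_B\Delta$ on $B$.

No expansion is assumed in this section.

**Theorem IV.1.** *If $\rho_A<\delta_A/2$ and $\rho_B<\delta_B/2$, then the LP decoder corrects every $(\rho_A,\rho_B)$-orientable error pattern.*

*Proof.* Every edge of $\mathcal E\cap E[W]$ is directed into a vertex of $W$. Hence, for every nonempty $W$,

$$\Phi_{\emptyset,0}(W)\ge\Delta(\delta_A-2\rho_A)|W\cap A|+\Delta(\delta_B-2\rho_B)|W\cap B|>0 .$$

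The result follows from Lemma III.2. ∎

The choice $\alpha=\beta=\frac12$ recovers the criterion in [12], which gives rate about $1-4(\rho_A+\rho_B)$ with MDS constituent codes. Proposition II.1 halves this redundancy, and no further reduction is possible.

**Corollary IV.2.** *Let $\rho_A\Delta$ and $\rho_B\Delta$ be positive integers, with $2(\rho_A+\rho_B)<1$.*

1. *For every $\varepsilon>0$, there are explicit constituent codes, over an alphabet independent of $n$, with the following property. On every $\Delta$-regular bipartite graph, $\mathsf C$ has rate at least $1-2(\rho_A+\rho_B)-\varepsilon$, and the LP decoder corrects all $(\rho_A,\rho_B)$-orientable patterns.*
2. *Any code in $\mathbb F^E$ that corrects all these patterns, under any decoder, has rate at most $1-2(\rho_A+\rho_B)$.*

*Proof.* For part 1, use Proposition II.1 with $\delta_A=2(1+1/k)\rho_A$, $\delta_B=2(1+1/k)\rho_B$ and large $k$. Then apply Theorem IV.1.

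For part 2, decompose $E$ into $\Delta$ perfect matchings. Let $F_1,F_2$ be disjoint sets, each a union of $(\rho_A+\rho_B)\Delta$ of these matchings. Both sets are $(\rho_A,\rho_B)$-orientable. If two distinct codewords agreed outside $F_1\cup F_2$, then errors in $F_1$ and in $F_2$, respectively, would take them to the same received word. So the code has at most $q^{N-|F_1|-|F_2|}$ words. ∎

## V. Correcting Errors Beyond the Product Bound

Theorem IV.1, combined with the orientation lemma of [12], gives a correctable fraction of approximately $\delta_A\delta_B$. To go further, we use the term with $\kappa$ in Lemma III.2. It expresses the fact that vertices with large $p_v$ force additional weight onto the edges leaving them.

Assume that $\delta_A+\delta_B\le1$, and fix numbers

$$0<\theta_A<\delta_A-2\gamma,\qquad 0<\theta_B<\delta_B-2\gamma .$$

**Lemma V.1.** *Let $|\mathcal E|\le\tau N$ and $W\ne\emptyset$. Suppose that $W$ has $sn$ vertices in $A$ and $tn$ in $B$, and that $W\cap U$ has $s'n$ and $t'n$, respectively. If $\kappa\le1$ or $U=V$, then*

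$$\frac{\Phi_{U,\kappa}(W)}N>\theta_A(s+\kappa s')+\theta_B(t+\kappa t')-2\min\{\tau,st\}-\kappa(s't+st'-s't'). \tag{5}$$

*Proof.* By (1),

$$|\mathcal E\cap E[W]|\le\big(\min\{\tau,st\}+\tfrac12\gamma(s+t)\big)N .$$

Split $I(U)\cap E[W]$ according to whether the endpoint in $A$ belongs to $U$. Two applications of (1) give

$$|I(U)\cap E[W]|\le\big(s't+(s-s')t'+\gamma(s+t)\big)N .$$

The terms with $\gamma$ reduce $\Phi_{U,\kappa}(W)/N$ by at most $(1+\kappa)\gamma(s+t)$. Replacing $\delta_A,\delta_B$ by $\theta_A,\theta_B$ leaves a margin greater than $2\gamma(s+t+\kappa s'+\kappa t')$. Under either hypothesis, this margin covers the loss. ∎

We can now prove the main theorem.

**Theorem V.2.** *Let $(\mathcal C_A,\mathcal C_B)$ be an additive $(\delta_A,\delta_B)$-oriented pair, with $\delta_A+\delta_B\le1$ and $\theta_A,\theta_B$ as above. Put $\sigma=2\sqrt{\theta_A\theta_B}$. The LP decoder corrects every error pattern of size at most*

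$$\max\left\{\frac85\,\theta_A\theta_B,\ \ \frac14\Big(\sqrt{1+\sigma^2}-1+\sigma\Big)^2\right\}\cdot N .$$

*Proof.* Fix a point of $\mathcal Q$ other than the transmitted codeword. We treat the two bounds separately.

*First bound.* Let $c=8/5$ and $\tau=c\,\theta_A\theta_B$. Introduce the coordinates $a=s/\theta_B$ and $b=t/\theta_A$, and likewise $a',b'$. The right-hand side of (5) equals $\theta_A\theta_B\Psi$, where

$$\Psi=a+b+\kappa(a'+b')-2\min\{c,ab\}-\kappa(a'b+ab'-a'b').$$

Order the vertices by nonincreasing $p_v$. Let $V_j$ consist of the first $j$ vertices, and let $(a_j,b_j)$ be its coordinates. Each $W_\ell$ is one of the sets $V_j$.

Since $a_{2n}b_{2n}=1/(\theta_A\theta_B)\ge4$, there is a first index $i\geq 1$ with $a_ib_i\ge c$. The segment from $(a_{i-1},b_{i-1})$ to $(a_i,b_i)$ is parallel to an axis, and it contains a point $(a_*,b_*)$ with $a_*b_*=c$.

Put $m=\max\{a_*,b_*\}$ and $\kappa=1/m<1$. Choose $U\in\{V_{i-1},V_i\}$ at random, so that its expected coordinates are $(a_*,b_*)$. By the inequality of arithmetic and geometric means,

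$$\Psi_*:=(1+\kappa)(a_*+b_*)-(2+\kappa)c=m+\frac c{m^2}+1-2c\ \ge\ 3\Big(\frac25\Big)^{1/3}-\frac{11}5>0 .$$

The last step holds because $27\cdot\frac25=10.8>10.648=(11/5)^3$.

Consider a nonempty set $W=V_j$ with coordinates $(a,b)$. There are two cases.

- *Case 1: $j<i$.* Then $W\subseteq U$, $a\le a_*$ and $b\le b_*$. The function $ab/(a+b)$ is nondecreasing in each variable, so
$$\Psi=(1+\kappa)(a+b)-(2+\kappa)ab\ \ge\ \frac{a+b}{a_*+b_*}\,\Psi_*>0 .$$

- *Case 2: $j\ge i$.* Then $U\subseteq W$, $a\ge a_*$ and $b\ge b_*$. Only one coordinate of $U$ is random, and $\Psi$ is affine in that coordinate. Since $\kappa a_*\le1$ and $\kappa b_*\le1$,
$$\mathbb E\,\Psi=a(1-\kappa b_*)+b(1-\kappa a_*)+\kappa(a_*+b_*+c)-2c\ \ge\ \Psi_*>0 .$$

By Lemma V.1, $\mathbb E\,\Phi_{U,\kappa}(W_\ell)>0$ whenever $W_\ell\ne\emptyset$. Averaging Lemma III.2 over $U$ gives $D(\mathbf f)>|\mathcal E|$.

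*Second bound.* Let $u=\frac12(\sqrt{1+\sigma^2}-1+\sigma)$. Then $0<u<1$ and $(1+2u)\sigma=2u(1+u)$. Take $\tau=u^2$, $U=V$ and $\kappa=2u$.

Put $z=\sqrt{st}\in[0,1]$. Since $\theta_As+\theta_Bt\ge\sigma z$, the right-hand side of (5) is at least

$$2u(1+u)z-2uz^2-2\min\{u^2,z^2\}=\begin{cases}2(1+u)\,z\,(u-z),&z\le u,\\ 2u\,(z-u)(1-z),&z\ge u.\end{cases}$$

This is nonnegative, so Lemmas V.1 and III.2 again give $D(\mathbf f)>|\mathcal E|$. ∎

**Corollary V.3.** *For every $R\in(0,1)$ and $\varepsilon>0$, there is an explicit infinite family of additive expander codes, with fixed $\Delta$ and $q$ and with constituent rates at least $(1+R)/2$, that has the following property. The codes have rate at least $R$, and the LP decoder corrects every error pattern of relative weight at most*

$$\max\left\{\tfrac25(1-R)^2,\ \ \tfrac14\Big(\sqrt{1+(1-R)^2}-R\Big)^2\right\}-\varepsilon .$$

*Proof.* Use Proposition II.1 with $\delta_A=\delta_B=\frac12(1-R)(1+1/k)^{-2}$, together with the graphs in [18]. Take $k$ and $\Delta$ large, and apply Theorem V.2. ∎

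## VI. Upper Bounds on the Fraction of Correctable Errors

First, we show that Theorem V.2 has no analogue for MDS codes that are linear over the whole alphabet. These include the Reed–Solomon constituent codes used in [12], with any column multipliers. The proof adapts the familiar pseudocodeword of a stopping set [9].

**Proposition VI.1.** *Let $\mathcal C_A,\mathcal C_B$ be $\mathbb F_q$-linear MDS codes with fixed relative distances $\delta_A,\delta_B<1$. The LP decoder fails on some pattern of at most $(\delta_A\delta_B+o(1))N$ errors, where $o(1)$ vanishes as $\gamma\to0$ and $n\to\infty$.*

*Proof.* Let $\epsilon=\max\{\gamma^{2/3},1/n\}$. Take $S\subseteq A$ and $T\subseteq B$ of sizes $\lceil(\delta_B+2\epsilon)n\rceil$ and $\lceil(\delta_A+2\epsilon)n\rceil$. Repeatedly delete a vertex $v$ that has fewer than $\delta_v\Delta$ neighbors among the remaining vertices.

Suppose that one side loses $\lceil\epsilon n\rceil$ vertices, and consider the first moment at which this happens. By symmetry, assume that this side is $S$. Let $S'$ be its deleted part, of size $sn$, and let $T'$ be the remaining part of $T$. Then $|T'|\ge(\delta_A+\epsilon)n$, while each vertex of $S'$ has fewer than $\delta_A\Delta$ neighbors in $T'$. By (1),

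$$\delta_As>(\delta_A+\epsilon)s-\gamma\sqrt s .$$

Since $s\ge\epsilon$, this gives $\gamma>\epsilon^{3/2}$, a contradiction.

The process therefore ends with a nonempty subgraph in which each vertex $v$ has degree at least $\delta_v\Delta$. By (1), its edge set $Z$ has size at most $(\delta_A\delta_B+o(1))N$.

At each vertex, take the uniform distribution on the local codewords supported in $Z$. By the MDS property, every edge of $Z\cap E(v)$ lies in the support of such a codeword. By linearity, its marginal is uniform on $\mathbb F$. Thus (3) holds. If $\mathbf y$ has support $Z$, then this point has cost $(1-1/q)|Z|<|Z|$. ∎

The next bound is a counting argument and applies to every decoder.

**Proposition VI.2.** *Let $\mathcal C_A,\mathcal C_B$ be additive codes of rates $1-\mu_A$ and $1-\mu_B$, where $\mu_A,\mu_B<\frac12$. On any $\Delta$-regular bipartite graph, the fraction of errors that $\mathsf C$ can correct is at most $2\mu_A\mu_B+O(1/n)$.*

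*Proof.* Put $s=(\lfloor2\mu_Bn\rfloor+1)/n$ and $t=(\lfloor2\mu_An\rfloor+1)/n$. By averaging, there are sets $S\subseteq A$ and $T\subseteq B$ of sizes $sn$ and $tn$ with

$$|E(S,T)|\ge stN>(\mu_As+\mu_Bt)N=:L .$$

Choose $\lfloor L\rfloor+1$ edges of $E(S,T)$. More than $q^L$ words are supported on them, whereas there are only $q^L$ possible syndromes at the vertices of $S\cup T$. Hence $\mathsf C$ has a nonzero word of weight at most $L+1=(4\mu_A\mu_B+O(1/n))N$. ∎

At high rates, the gap between $\frac85$ and $2$ is partly inherent in the LP decoder.

**Theorem VI.3.** *There is an absolute constant $\epsilon>0$ with the following property. Let $\delta\le1/50$, and let $(\mathcal C_A,\mathcal C_B)$ be an additive $(\delta,\delta)$-oriented pair with rates at least $1-(1+\epsilon)\delta$. If $\gamma\le\epsilon\delta$ and $n$ is large enough, then the LP decoder fails on some pattern of at most $1.9\,\delta^2N$ errors.*

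The proof is given in the Appendix.

## VII. Discussion

Table I lists the limiting fractions of correctable errors when both constituent codes have rate $(1+R)/2$. The guarantee of Corollary V.3 is at least $80\%$ of the bound in Proposition VI.2 at every rate. As $R\to0$, it tends to $\frac12$, whereas the guarantee in [12] tends to $\frac1{16}$.

**Table I.** Fraction of correctable errors, $\times10^{-2}$.

| $R$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| LP decoding [12] | 5.06 | 3.06 | 1.56 | 0.56 | 0.06 |
| Iterative decoding [4], [5] | 10.12 | 6.12 | 3.12 | 1.12 | 0.12 |
| List decoding [7], [8] | 20.25 | 12.25 | 6.25 | 2.25 | 0.25 |
| **LP decoding, Corollary V.3** | **38.77** | **21.19** | **10.00** | **3.60** | **0.40** |
| Upper bound, any unique decoder | 40.50 | 24.50 | 12.50 | 4.50 | 0.50 |

The table concerns codes with one symbol per edge, compared at equal constituent rates. The nearly MDS codes in [5], [19] correct more errors, but they group symbols by vertices and are not of this form. The codes in [20] have rate exceeding $r_A+r_B-1$, so $R$ does not describe their actual rate.

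The price of our construction is its alphabet size $q=(k\Delta)^{O(k^3)}$, which is independent of $n$ but large. We have also not determined the exact LP radius. For the codes of Proposition II.1 with $\delta_A=\delta_B=\delta\le1/50$, it lies asymptotically between $1.6\,\delta^2$ and $1.9\,\delta^2$.

## Appendix

*Proof of Theorem VI.3.* We measure vertex sets in units of $\delta n$, rounding prescribed sizes down. We measure edge sets and Hamming weights in units of $\delta^2N$. By (1), sets of sizes $a$ and $b$ are joined by $ab\pm\epsilon\sqrt{ab}$ edges. Put $\xi=10^{-5}$, and let $o(1)$ denote terms that vanish as $\epsilon\to0$ and $n\to\infty$.

Choose disjoint sets $Y_1,Y_2,Y_3\subseteq B$ of sizes $0.562$, $0.86$ and $41/40$. By (1), the vertices of $A$ with more than $(0.86+\xi)\delta\Delta$ neighbors in $Y_2$ form a set of size $o(1)$. Avoiding them, choose disjoint sets $X,T_1,\dots,T_{41}\subseteq A$, where $X$ has size $4/3$ and each $T_j$ has size $1-\xi$. This is possible because $\delta\le1/50$. Put $T=\bigcup_jT_j$.

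Consider the words $\mathbf z$ supported on $E(X,Y_1\cup Y_2)\cup E(T,Y_2\cup Y_3)$ that satisfy two conditions.

- For $v\in X\cup T\cup Y_1\cup Y_3$, we have $(\mathbf z)_{E(v)}\in\mathcal C(v)$.
- For $v\in Y_2$ and each $j$, we have $\mathbf z^{v,j}\in\mathcal C_B$. Here $\mathbf z^{v,j}$ is obtained from $(\mathbf z)_{E(v)}$ by setting to zero the edges that do not end in $X\cup T_j$.

The number of available positions is

$$\tfrac43\cdot1.422+41(1-\xi)\cdot1.885+o(1).$$

The total redundancy of the conditions is at most

$$\tfrac43+41(1-\xi)+0.562+1.025+41\cdot0.86+o(1).$$

The difference is at least $\frac1{1500}-36.285\,\xi-o(1)>0$. Hence there is a solution $\mathbf z\ne\mathbf 0$. Let $\mathbf y$ agree with $\mathbf z$ on $E(X,Y_1\cup Y_2)$ and be zero elsewhere. Its weight is at most $1.896+o(1)\le1.9$.

*Step 1: $\mathbf y\ne\mathbf 0$.* Suppose otherwise. Regard the words $\mathbf z^{v,j}$ as belonging to $41$ separate copies of $Y_2$. Each nonzero symbol of $\mathbf z$ then occurs in exactly one local word on each side.

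Let $t_j$, $b_j$ and $b$ be the sizes of the sets of vertices with nonzero local words in $T_j$, in the $j$th copy of $Y_2$, and in $Y_3$, respectively. Put $t=\sum_jt_j$ and $\Lambda=t+\sum_jb_j+b>0$. Summing (2) and using (1) gives

$$\Lambda\le\operatorname{wt}(\mathbf z)\le\sum_jt_jb_j+tb+\epsilon\Lambda .$$

On the other hand, $t_j\le1-\xi$ and

$$\frac{tb}{t+b}\le\left(\frac1{41(1-\xi)}+\frac{40}{41}\right)^{-1}<1 .$$

This is a contradiction for small $\epsilon$.

*Step 2: $\operatorname{wt}(\mathbf y)\ge1.89$.* Now let $a$ and $b$ be the sizes of the sets of vertices with nonzero local words in $X$ and in $Y_1$. By Step 1, $a>0$. By (2), (1) and the choice of $X$,

$$a+b\le\operatorname{wt}(\mathbf y)\le ab+(0.86+\xi)a+\tfrac12\epsilon(a+b).$$

It follows that

$$b\left(1-\frac{1-\epsilon/2}a\right)\ge0.14-\xi-\frac\epsilon2 .$$

For small $\epsilon$, the bound $a\le4/3$ gives $b\ge0.559$, and the bound $b\le0.562$ gives $a\ge1.331$. Thus $\operatorname{wt}(\mathbf y)\ge1.89$.

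*Step 3: a point of smaller cost.* Define the local distributions as follows.

- For $v\in X\cup Y_1$, put all the mass on $(\mathbf z)_{E(v)}$.
- For $v\in Y_2$, use $\mathbf z^{v,j}$ with $j$ uniform in $\{1,\dots,41\}$.
- For $v\in T\cup Y_3$, put mass $1/41$ on $(\mathbf z)_{E(v)}$ and the rest on $\mathbf 0$.
- At all other vertices, put all the mass on $\mathbf 0$.

From either endpoint, an edge of $E(X,Y_1\cup Y_2)$ carries $y_e$ with probability $1$. An edge of $E(T,Y_2\cup Y_3)$ carries $z_e$ with probability $1/41$, and zero otherwise. All other edges carry zero. So (3) holds, and

$$D(\mathbf f)\le\tfrac1{41}|E(T,Y_2\cup Y_3)|\le1.885+o(1)<\operatorname{wt}(\mathbf y).$$

When $\mathbf 0$ is transmitted and $\mathbf y$ is received, the transmitted codeword is therefore not optimal. ∎
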